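# Greedy Learning of Rules-First Classifiers Is Optimal, Even Against High-Degree Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A rules-first classifier predicts $+1$ if one of $k$ rule features is positive, and otherwise follows a linear classifier of norm $B$. Cohen, Daniely, Globerson and Elidan showed that about $(k+B^2)/\epsilon$ examples suffice to learn such classifiers. Their efficient algorithm uses about $(kB+B^2)/\epsilon$, and they suggested that this cannot be improved. We prove this for a wide family of improper learners. Unless NP has randomized quasi-polynomial algorithms, no efficient learner succeeds with $kB^{1-\alpha}/\epsilon$ examples, even if it may output any function of all the candidate rules and of the signs of polynomials of total degree $B^{\alpha/30}$. The bound covers boosted ensembles, polynomial kernels of polynomially large degree, and rules followed by a narrow neural network of constant depth. The main new step turns hardness against linear forms into hardness against polynomials, with a loss that is only polynomial in the degree.

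## 1 Introduction

Suppose that a spam filter must flag every message containing one of a few telltale phrases, and scores all other messages with a linear model. If the phrases are known, we remove the messages containing them and fit the model to the rest. If they are unknown, the rare ones will be missed, and their messages will act as outliers. Under the hinge loss, one outlier can cost as much as $B$ ordinary mistakes, where $B$ is the norm of the model. The learner therefore seems forced to look for rules that are $B$ times rarer than its target accuracy would suggest.

Cohen et al. (2019) formalized this setting. With $k$ rules, they showed that $\tilde O((k+B^2)/\epsilon)$ examples suffice when computation is free. Their efficient algorithm, *BoostRule*, uses $\tilde O((kB+B^2)/\epsilon)$ examples. As evidence that the product $kB$ is necessary, they argued that improving it would improve the best known algorithms for learning large-margin halfspaces with noise.

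Can this evidence be turned into a lower bound under a standard assumption? There are three obstacles. First, one needs hardness at noise rate $B^{-1+\alpha}$, far below the rates reached by the reductions for margin halfspaces reviewed in Section 7. Second, a rule can only force the label $+1$, so all the noise must fall on positive examples. Third, BoostRule outputs a vote, and the kernel method of Birnbaum and Shalev-Shwartz (2012) outputs a polynomial threshold function of growing degree. Hardness of finding a single halfspace says nothing about either.

We overcome all three. The result does not cover every efficiently computable hypothesis, and there are known barriers to proving such a statement from worst-case assumptions (Applebaum et al., 2008). It does show that saving a factor $B^\alpha$ in examples requires hypotheses whose algebraic complexity is polynomial in $B$. For BoostRule this complexity is logarithmic.

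## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, denote the $j$th coordinate of $\mathbf x$ by $\mathbf x(j)$, and denote standard basis vectors by $\mathbf e_j$. Logarithms are in base 2. For a vector or array, $\|\cdot\|_1$ is the sum of the absolute values of its entries. For a linear map, $\|\cdot\|$ is the operator norm from $\ell_1$ to $\ell_1$, which is the largest $\ell_1$ norm of a column. We let $\mathrm{tail}_s(\mathbf w)$ be the $\ell_1$ distance from $\mathbf w$ to the set of vectors with *fewer than* $s$ nonzero entries. In particular, $\mathrm{tail}_1(\mathbf w)=\|\mathbf w\|_1$.

**Rules-First Distributions:** We use the model of Cohen et al. (2019). Distributions have finite support, labels are $\pm1$, and instances lie in the Euclidean unit ball of $\mathbb R^d$.

**Definition 1.** A distribution is *$(k,B)$-realizable* if there are $\mathcal K\subseteq[d]$ with $|\mathcal K|\le k$ and $\mathbf w$ with $\|\mathbf w\|_2\le B$ such that the following holds on its support. If $\mathbf x(j)>0$ for some $j\in\mathcal K$, then $y=1$. Otherwise, $y\langle\mathbf w,\mathbf x\rangle\ge1$.

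A learner is *efficient* if it runs in time quasi-polynomial in $k,B,d,1/\epsilon$ and the bit length of its input, and its hypothesis can be evaluated in such time. This includes all polynomial-time learners.

**Complexity Assumption:** We assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, where BPQP is bounded-error randomized time $2^{\mathrm{polylog}(n)}$. We reduce from *Zero-Sum*: given $Z_1,\dots,Z_n\subseteq\mathbb F_2^n$, each of size at most 8, decide whether $0\in Z_1+\dots+Z_n$.

Zero-Sum is NP-hard. Given a 3-CNF formula, create a coordinate for each variable and each pair of clauses containing it. For each satisfying assignment of clause $i$, put in $Z_i$ the vector that records the assigned values in the coordinates involving clause $i$ and is zero elsewhere. A choice of vectors sums to zero exactly when the assignments agree. By padding, we may assume that $n$ is a sufficiently large power of two.

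## 3 The Lower Bound

We first describe the hypotheses that the learner may use. A *polynomial decision tree* is a finite tree with leaves labeled $\pm1$. Each internal node queries a real polynomial and branches according to whether its value is negative, zero or positive. A *parabola* is any curve $\theta\mapsto\mathbf x_0+\theta\mathbf x_1+\theta^2\mathbf x_2$ with $\theta\in\mathbb R$, possibly degenerate.

**Definition 2 (Crossing Degree).** A tree has *crossing degree* at most $\Delta$ if, for every parabola, the distinct polynomials queried at points of that parabola have degrees summing to at most $\Delta$. The class $\mathcal H_\Delta$ consists of all functions
$$h(\mathbf x)=\mathcal T_{\{j\,:\,\mathbf x(j)>0\}}(\mathbf x),$$
where $\mathcal T_F$ is a tree of crossing degree at most $\Delta$ for each $F\subseteq[d]$.

Thus $h$ may depend arbitrarily on which of the $d$ candidate rules fire. The coefficients are unrestricted, and the learner need not write the trees down. Here are three examples.

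- Any function of the rules and of the signs of $p_1,\dots,p_\ell$ lies in $\mathcal H_\Delta$ with $\Delta=\sum_i\deg p_i$.
- With the usual $O(\log m)$ boosting rounds on $m$ examples, the output of BoostRule therefore lies in $\mathcal H_{O(\log m)}$.
- Rules followed by a ReLU network with $H$ layers of width $w$ lie in $\mathcal H_\Delta$ with $\Delta=(4w+1)^H$. The tree queries the pre-activations in order, and each layer cuts each piece of a parabola into at most $4w+1$ intervals and points.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$ and fix $\alpha\in(0,1]$. Let $k=k(B)\ge1$ and $\epsilon=\epsilon(B)\le1/4$ be efficiently computable, with $k$ and $1/\epsilon$ at most quasi-polynomial in $B$. No efficient learner has both of the following properties for all large $B$.*

1. *Its output always lies in $\mathcal H_\Delta$, where $\Delta=B^{\alpha/30}$.*
2. *For every $(k,B)$-realizable distribution in dimension $d\le kB$, it uses at most $kB^{1-\alpha}/\epsilon$ examples and achieves error at most $\epsilon$ with probability at least $2/3$.*

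The hard distributions satisfy $\|\mathbf w\|_1\le B$, so the theorem also holds for the $\ell_1$ version of the model.

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$. For any $\alpha\in(0,1]$ and $C\in\mathbb N$, no efficient learner with outputs in $\mathcal H_{B^{\alpha/60}}$ has sample complexity $\tilde O((kB^{1-\alpha}+B^C)/\epsilon)$, where $\tilde O$ may hide powers of $\log d$.*

Indeed, take $k=B^C$ and $\epsilon=1/4$, and apply Theorem 1 with $\alpha/2$. The exponent of $B$ in the term $kB$ is thus optimal in a family of learners that contains BoostRule. A larger polynomial in place of $B^2$ does not help.

Theorem 1 rests on the following result about one-sided noise.

**Theorem 2.** *Fix an integer $t\ge1$, and let $L=2^{\log^3n}$ and $B=L^{2t+19}$. Given a Zero-Sum instance, one can sample in time $\mathrm{poly}(B)$ from a distribution $\mathcal P$ with the following properties. Its instances are rational, have norm at most $1/2$, and have $L^{2t}+1$ coordinates, none of them positive. Moreover:*

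1. *For a yes-instance, there is $\mathbf w$ with $\|\mathbf w\|_1\le B-1$ such that every negative example has $\langle\mathbf w,\mathbf x\rangle\le-1$, and $\Pr(y\langle\mathbf w,\mathbf x\rangle<1)\le L^{25}/B$.*
2. *For a no-instance, every tree of crossing degree at most $L$ has error at least $1/2-2/L$.*

Since $t$ is arbitrary, $L$ can be an arbitrarily small power of $B$. The proof has three parts:

- Section 4 absorbs one-sided noise into rules, deriving Theorem 1 from Theorem 2.
- Section 5 lifts hardness from linear forms to polynomial decision trees, and proves Theorem 2.
- Section 6 supplies the hardness for linear forms.

## 4 From Noise to Rules

Following Cohen et al. (2019), we give each example a private feature that can serve as a rule.

*Proof of Theorem 1.* Let $2t+19$ be the least odd integer that is at least $27/\alpha$. It is at most $29/\alpha$, so the parameters of Theorem 2 satisfy
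$$B^{\alpha/30}\le L,\qquad L^{27}\le B^\alpha .$$

Given a Zero-Sum instance, draw $M=kB/L^{26}$ independent examples $(\mathbf x_i,y_i)$ from $\mathcal P$. Define $\mathcal D$ as follows. With probability $4\epsilon$ it returns $((\mathbf x_i,\mathbf e_i/2,0),y_i)$ for a uniform $i\in[M]$. Otherwise it returns $((\mathbf 0,\mathbf 0,-1),-1)$. The dimension is $L^{2t}+M+2\le kB$. Run the learner on $\mathcal D$, compute the error of its output $h$ on $\mathcal D$, and accept if this error is at most $\epsilon$. This takes time quasi-polynomial in $n$.

Consider a yes-instance. The expected number of $i$ with $y_i\langle\mathbf w,\mathbf x_i\rangle<1$ is at most $ML^{25}/B=k/L$. With probability at least $1-1/L$ there are at most $k$ of them. All are positive examples, so their private features are valid rules. Together with the weight vector $(\mathbf w,\mathbf 0,1)$, these rules show that $\mathcal D$ is $(k,B)$-realizable. Hence we accept with probability at least $2/3-1/L$.

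Consider a no-instance. The expected number of indices $i$ seen by the learner is at most $4kB^{1-\alpha}\le4M/L$. With probability $1-o(1)$, it sees at most $M/10$ of them. Condition on the sample and on the learner's coins. This fixes $h$, while the unseen pairs $(\mathbf x_i,y_i)$ remain independent draws from $\mathcal P$.

The only positive feature of $(\mathbf x_i,\mathbf e_i/2,0)$ is its private one. So for each $i$, the prediction of $h$ is given by a fixed tree in $\mathbf x_i$. Its crossing degree is at most $L$, because affine substitutions map parabolas to parabolas and do not increase degrees. Each unseen example is therefore misclassified independently with probability at least $1/2-2/L$. Since $M\ge L$, with probability $1-o(1)$ there are at least $M/3$ mistakes. The error of $h$ is then at least $4\epsilon/3$, and we reject. This places Zero-Sum in BPQP. ∎

## 5 Hardness of One-Sided Noise

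Our examples will essentially be $\boldsymbol\xi+y\gamma\mathbf e_1$, where $y$ is a random sign and $\boldsymbol\xi$ is independent noise. For a no-instance, the noise must hide the shift from every tree.

### 5.1 From Linear Forms to Polynomials

The next lemma shows that it suffices to hide the shift from linear forms. We would like to apply such a guarantee to the gradient of a polynomial, but the gradient depends on the noise. We get around this by placing the noise on a random parabola. At the chosen point, one random direction affects the acceleration of the curve, but neither its position nor its velocity.

**Lemma 1.** *Let $\tau>0$, and let $\mathbf u$ be a finitely supported random vector in $\mathbb R^R$ such that, for all $\mathbf w\in\mathbb R^R$ and $c\in\mathbb R$,*
$$\Pr\big(|\langle\mathbf w,\mathbf u\rangle-c|<\tau|\mathbf w(1)|\big)\le\delta. \tag{1}$$
*Let $\mathbf u_1,\dots,\mathbf u_N$ be independent copies of $\mathbf u$, and let $J\in[N]$ be uniform and independent of them. For $\Delta\ge1$, set*
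$$\boldsymbol\xi=\sum_{j=1}^N(J-j)^2\mathbf u_j,\qquad \gamma=\frac{\tau}{16\Delta^2}.$$
*Then every tree $\mathcal T$ of crossing degree at most $\Delta$ satisfies*
$$\Pr\big(\mathcal T(\boldsymbol\xi+\gamma\mathbf e_1)\ne\mathcal T(\boldsymbol\xi-\gamma\mathbf e_1)\big)\le\frac{2\Delta^2}{N}+\Delta\delta .$$

*Proof.* Consider the parabola $\boldsymbol\zeta(\theta)=\sum_j(\theta-j)^2\mathbf u_j$, so that $\boldsymbol\xi=\boldsymbol\zeta(J)$. For a point $\mathbf x$, let
$$\mathcal Q(\mathbf x)=\{\partial_1^{\,i}p:\ p\text{ is queried at }\mathbf x,\ 0\le i<\deg p\}.$$
Then $|\mathcal Q(\mathbf x)|\le\Delta$, and the degrees of the polynomials in $\bigcup_\theta\mathcal Q(\boldsymbol\zeta(\theta))$ sum to at most $\Delta^2$. For $q$ in this union, write $f_q(\theta)=q(\boldsymbol\zeta(\theta))$. We bound $|f_q''(J)|$ from both sides.

First fix $\mathbf u_1,\dots,\mathbf u_N$. The polynomials $f_q$ that are not identically zero have at most $2\Delta^2$ complex roots in total. Each root is at distance less than $1/2$ from at most one integer. So with probability at least $1-2\Delta^2/N$, all these roots are at distance at least $1/2$ from $J$. A nonzero $f_q$ has at most $2\Delta$ roots $z_i$, counted with multiplicity, and
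$$\frac{f_q''(J)}{f_q(J)}=\sum_{i\ne i'}\frac1{(J-z_i)(J-z_{i'})}.$$
Therefore
$$|f_q''(J)|\le16\Delta^2|q(\boldsymbol\xi)|\qquad\text{for all }q\in\mathcal Q(\boldsymbol\xi). \tag{2}$$
This also holds when $f_q$ is identically zero.

Next fix $J$ and all $\mathbf u_j$ with $j\ne J$. This determines $\boldsymbol\xi$, $\boldsymbol\zeta'(J)$ and $\mathcal Q(\boldsymbol\xi)$. Since $\boldsymbol\zeta''=2\sum_j\mathbf u_j$, the chain rule gives
$$f_q''(J)=2\langle\nabla q(\boldsymbol\xi),\mathbf u_J\rangle+c_q,$$
where $c_q$ does not depend on $\mathbf u_J$. By (1) and a union bound, with probability at least $1-\Delta\delta$,
$$|f_q''(J)|\ge2\tau|\partial_1q(\boldsymbol\xi)|\qquad\text{for all }q\in\mathcal Q(\boldsymbol\xi). \tag{3}$$

Suppose that (2) and (3) both hold. Then $\gamma|\partial_1q(\boldsymbol\xi)|\le|q(\boldsymbol\xi)|/2$ for all $q\in\mathcal Q(\boldsymbol\xi)$. For each $p$ queried at $\boldsymbol\xi$, induction gives $\gamma^i|\partial_1^{\,i}p(\boldsymbol\xi)|\le2^{-i}|p(\boldsymbol\xi)|$ for all $i$. By Taylor's formula,
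$$|p(\boldsymbol\xi\pm\gamma\mathbf e_1)-p(\boldsymbol\xi)|\le(e^{1/2}-1)\,|p(\boldsymbol\xi)|.$$
Since $e^{1/2}-1<1$, the polynomial $p$ has the same sign at all three points, including when $p(\boldsymbol\xi)=0$. The three points thus reach the same leaf. ∎

The coefficients $(J-j)^2$ are nonnegative, which will keep the noise one-sided.

### 5.2 The Hard Distribution

We obtain (1) from the following lemma, which is proved in Section 6.

**Lemma 2.** *Fix an integer $t\ge1$, and let $L=2^{\log^3n}$ and $R=L^{2t}$. A Zero-Sum instance can be mapped in time $\mathrm{poly}(R)$ to a matrix $A\in\mathbb Z^{R\times R}$ with $\|A\|\le L$ such that:*

1. *For a yes-instance, there is a nonnegative integer vector $\mathbf v$ with $A\mathbf v=0$, $\mathbf v(1)=1$ and $\|\mathbf v\|_1\le L$.*
2. *For a no-instance, every $\mathbf w\in\mathbb R^R$ satisfies $|\mathbf w(1)|\le L\big(\|A\mathbf w\|_1+\mathrm{tail}_{R/L}(\mathbf w)\big)$.*

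*Proof of Theorem 2.* Take $A$ from Lemma 2, and note that $B=L^{19}R$. An *atom* is a random vector $\mathbf a$ drawn as follows. With probability $1/2$ it is $-\mathbf e_i$ for a uniform $i\in[R]$. Otherwise it is $A^\top\boldsymbol\sigma/(L\sqrt R)$ for a uniform $\boldsymbol\sigma\in\{\pm1\}^R$. In both cases $\|\mathbf a\|_2\le1$ and $\mathbf a(j)\le1/\sqrt R$ for every $j$.

Let $\mathbf u=\sum_{l=1}^{L^2}\rho_l\mathbf a_l$, where the $\mathbf a_l$ are atoms, the $\rho_l$ are uniform in $[L^2]$, and all are independent. Define $\boldsymbol\xi$ and $\gamma$ as in Lemma 1, with
$$\Delta=L,\qquad N=L^3,\qquad \tau=\frac1{8L^2R},\qquad\text{so that}\quad\gamma=\frac1{128L^4R}.$$
The distribution $\mathcal P$ draws an independent uniform label $y$ and outputs
$$\mathbf x=\frac1{8L^{13}}\Big((\boldsymbol\xi+y\gamma\mathbf e_1,\,0)-\frac{2L^{13}}{\sqrt R}\mathbf 1\Big)\in\mathbb R^{R+1}.$$
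The vector $\boldsymbol\xi$ is a combination of $L^5$ atoms with coefficients in $[0,L^8]$. Hence $\|\boldsymbol\xi\|_2\le L^{13}$ and $\boldsymbol\xi(j)\le L^{13}/\sqrt R$ for all $j$. It follows that $\mathbf x$ has no positive coordinate and that $\|\mathbf x\|_2\le1/2$.

*Yes-instances.* Let $\mathbf w=\frac{8L^{13}}\gamma(\mathbf v,-\|\mathbf v\|_1)$. Then $\|\mathbf w\|_1\le2048L^{18}R\le B-1$. The coordinates of $\mathbf w$ sum to zero, so
$$\langle\mathbf w,\mathbf x\rangle=y+\langle\mathbf v,\boldsymbol\xi\rangle/\gamma .$$
Every atom has $\langle\mathbf v,\mathbf a\rangle\le0$, so every negative example has $\langle\mathbf w,\mathbf x\rangle\le-1$. Since $\mathbf v$ has at most $L$ nonzero entries, $\langle\mathbf v,\mathbf a\rangle\ne0$ with probability at most $L/R$. Thus $\langle\mathbf w,\mathbf x\rangle=y$ except with probability at most $L^6/R=L^{25}/B$.

*No-instances.* We verify (1) with $\delta=2/L^2$. The case $\mathbf w(1)=0$ is trivial, so scale $\mathbf w\in\mathbb R^R$ to have $\mathbf w(1)=1$. By Lemma 2, one of two cases holds.

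- $\mathrm{tail}_{R/L}(\mathbf w)\ge1/(2L)$. Then at least $R/L$ coordinates of $\mathbf w$ have magnitude at least $1/(2LR)\ge2\tau$.
- $\|A\mathbf w\|_1\ge1/(2L)$, and so $\|A\mathbf w\|_2\ge1/(2L\sqrt R)$. By the Paley–Zygmund inequality, $|\langle A\mathbf w,\boldsymbol\sigma\rangle|\ge\|A\mathbf w\|_2/2$ with probability at least $3/16$. The corresponding atom then has $|\langle\mathbf w,\mathbf a\rangle|\ge2\tau$.

In either case, $|\langle\mathbf w,\mathbf a\rangle|\ge2\tau$ with probability at least $1/(2L)$. So except with probability at most $e^{-L/2}\le L^{-2}$, some atom $\mathbf a_l$ of $\mathbf u$ has this property. Fix the atoms and all coefficients other than $\rho_l$. At most one value of $\rho_l$ puts $\langle\mathbf w,\mathbf u\rangle$ in a given open interval of length $2\tau$. This proves (1).

A tree of crossing degree at most $L$ in $\mathbf x$ is also such a tree in $\boldsymbol\xi+y\gamma\mathbf e_1$. By Lemma 1, its output is the same for both values of $y$, except with probability at most $4/L$ over $\boldsymbol\xi$. Its error is therefore at least $1/2-2/L$. ∎

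## 6 Approximate Sparse Solutions

It remains to prove Lemma 2. We first create a small polynomial gap in sparsity, and then amplify it. Both steps use linear sketches.

### 6.1 Sketches

We rely on the following result of Guruswami, Umans and Vadhan (2009, Theorem 3.3).

**Proposition 1.** *Let $E$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_q$, and let $h,m$ be positive integers. Connect each polynomial $z$ of degree less than $\ell$ to the $q$ tuples*
$$\big(\lambda,\ z(\lambda),\ (z^h\bmod E)(\lambda),\ \dots,\ (z^{h^{m-1}}\bmod E)(\lambda)\big),\qquad\lambda\in\mathbb F_q .$$
*Every set $P$ of at most $h^m$ polynomials has at least $\big(q-(\ell-1)(h-1)m\big)|P|$ neighbors.*

Fix $\beta\in(0,1]$, and let $\ell$ and $K\ge2$ be given. Take $h$ to be the least power of two that is at least $(16\ell\lceil\log K\rceil)^{1/\beta}$. Take $q$ to be the largest power of two that is at most $h^{1+\beta}$, and let $m=\lceil\log_hK\rceil$. Then $\ell hm\le q/8$ and $q^m\le qK^{1+\beta}$. Raising to the power $h$ is $\mathbb F_2$-linear, as observed in this context by Cheraghchi (2010).

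Writing $D=q$ and restricting to $\mathbb F_2^\ell\subseteq\mathbb F_q^\ell$, we obtain efficiently computable $\mathbb F_2$-linear maps $f_1,\dots,f_D:\mathbb F_2^\ell\to Y$ with
$$16\le D\le(2\ell\log K)^{O(1/\beta)},\qquad |Y|\le DK^{1+\beta}.$$
Call the elements of $W=[D]\times Y$ *cells*, and let $\Gamma(P)=\{(\lambda,f_\lambda(z)):\lambda\in[D],z\in P\}$. Then
$$|\Gamma(P)|\ge\tfrac78D|P|\qquad\text{whenever }|P|\le K. \tag{4}$$
The *sketch* is the real linear map $S$ that sends $\mathbf e_z$ to the indicator vector of $\Gamma(\{z\})$. Note that $\|S\|=D$. The next lemma decodes a sketch linearly, even when a set $U$ of cells is erased.

**Lemma 3.** *Let $P'\subseteq\mathbb F_2^\ell$ with $|P'|\le K$, and let $U\subseteq W$. There are $P\subseteq P'$ with $|P|\le|U|$ and a linear map $G:\mathbb R^W\to\mathbb R^{P'}$ with $\|G\|\le2/D$ such that $G$ vanishes on vectors supported in $U$, and $GS\pi=\pi_{|P'\setminus P}$ for all $\pi\in\mathbb R^{P'}$. Consequently,*
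$$\|\pi_{|P'\setminus P}\|_1\le\tfrac2D\|S\pi-\mu\|_1\quad\text{for all }\pi\in\mathbb R^{P'}\text{ and all }\mu\text{ supported in }U. \tag{5}$$

*Proof.* Let $P\subseteq P'$ be maximal subject to $|\Gamma(P)\setminus U|\le\frac34D|P|$. By (4), $|P|\le8|U|/D\le|U|$. By maximality, every $Q\subseteq P'\setminus P$ has at least $\frac34D|Q|$ cells outside $U\cup\Gamma(P)$. Hall's theorem then assigns to each $z\in P'\setminus P$ a set $N_z$ of $\frac34D$ of its cells, such that these sets are disjoint and avoid $U\cup\Gamma(P)$.

For $z\in P'\setminus P$, let $(G_0\mu)(z)$ be the average of $\mu$ over $N_z$. Then $\|G_0\|\le4/(3D)$, and $G_0$ vanishes on vectors supported in $U\cup\Gamma(P)$. Each $z\in P'\setminus P$ has only $D/4$ cells outside $N_z$. So on $\mathbb R^{P'\setminus P}$ we have $G_0S=\mathrm{Id}+F$ with $\|F\|\le1/3$. Take $G=(\mathrm{Id}+F)^{-1}G_0$. ∎

When $U=\emptyset$, the map $G$ is a left inverse of $S$ on $\mathbb R^{P'}$. In particular,
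$$\|\pi\|_1\le\tfrac2D\|S\pi\|_1\quad\text{whenever }\pi\text{ has at most }K\text{ nonzero entries}. \tag{6}$$

### 6.2 A Polynomial Gap

**Lemma 4.** *Let $g$ be an integer with $\log g=\Theta(\log^3n)$. For some $T=n^{O(\log n)}$, a Zero-Sum instance can be mapped in time $\mathrm{poly}(g)$ to an integer matrix $A_0$ with at most $g^{22}$ rows and columns and with $\|A_0\|\le T$, such that:*

1. *For a yes-instance, some $0/1$ vector $\mathbf v_0$ has $A_0\mathbf v_0=0$, $\mathbf v_0(1)=1$ and $\|\mathbf v_0\|_1\le T$.*
2. *For a no-instance, every $\mathbf w$ with fewer than $g$ nonzero entries has $|\mathbf w(1)|\le T\|A_0\mathbf w\|_1$.*

*Proof.* Use the sketch with $\beta=1$, $K=g^3$ and $\ell=n+\lceil14\log g\rceil$. Then $D=n^{O(1)}$, $D^4\le g$ and $|Y|\le g^7$. We may thus view $\mathbb F_2^n$ and $Y\times Y$ as subspaces of $\mathbb F_2^\ell$.

*Construction.* We build a homogeneous linear system recursively. A *call* consists of a dyadic interval $I\subseteq[n]$ and an array of variables $\mu\in\mathbb R^{Y\times W}$. We refer to the row index as the *key*, and apply $S$ to arrays row by row. The purpose of a call is to force every row of $\mu$ to be the sketch of a vector supported in $Z_I=\sum_{i\in I}Z_i$.

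If $I=\{i\}$, introduce variables $\pi\in\mathbb R^{Y\times Z_i}$ and the equations $\mu=S\pi$.

Otherwise, let $I_1,I_2$ be the halves of $I$. Introduce variables $\nu\in\mathbb R^{Y\times W\times W}$ and the equations
$$\mu(c;\lambda,b)=\sum_{b_1+b_2=b}\nu(c;\lambda,b_1;\lambda,b_2). \tag{7}$$
For each $(\kappa,\lambda)\in[D]^2$, make a call on $I_1$ with a new array $\mu_{\kappa,\lambda}$, subject to
$$\mu_{\kappa,\lambda}(c';\cdot)=\sum_{(c,b)\,:\,f_\kappa(c,b)=c'}\nu(c;\,\cdot\,;\lambda,b). \tag{8}$$
Make $D^2$ calls on $I_2$ in the same way, exchanging the two $W$ indices of $\nu$. Without the keys, entries of opposite signs could cancel in (8) and escape inspection.

Finally, make a root call on $[n]$, and impose $\mu=\mathbf w(1)\,\mathbf e_0\otimes S\mathbf e_0$ on its array, where $\mathbf w(1)$ is one more variable. Let $A_0$ be the matrix of the resulting system.

There are at most $2(2D^2)^{\log n}=n^{O(\log n)}$ calls. Each contributes $D^{O(1)}|Y|^3$ variables and equations, so there are at most $g^{22}$ of either. Each variable occurs in at most $2D+1$ equations, with coefficient $\pm1$.

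*Yes-instances.* Let $z_i\in Z_i$ sum to zero, and write $z_I=\sum_{i\in I}z_i$. Set $\mathbf w(1)=1$ and give the root the key $0$. In a call with key $c$, set $\mu=\mathbf e_c\otimes S\mathbf e_{z_I}$. Set $\pi=\mathbf e_c\otimes\mathbf e_{z_i}$ at a leaf, and $\nu=\mathbf e_c\otimes S\mathbf e_{z_{I_1}}\otimes S\mathbf e_{z_{I_2}}$ otherwise. Equation (7) holds by linearity of $f_\lambda$. Equation (8) holds when the child receives the key $f_\kappa(c,f_\lambda(z_{I_2}))$, and likewise for $I_2$. This solution has $n^{O(\log n)}$ ones.

*No-instances.* Let $\mathbf w$ have fewer than $g$ nonzero entries, and let $\delta=\|A_0\mathbf w\|_1$. We claim that for every call with $|I|=2^j$, there are $P\subseteq Z_I$ with $|P|\le g$ and $\pi\in\mathbb R^{Y\times P}$ such that
$$\|\mu-S\pi\|_1\le(111D)^j\delta. \tag{9}$$
This is immediate at a leaf. Consider an internal call, and let $\eta\ge\delta$ be the bound (9) for its children.

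Let $P_1$ be the union of the sets of the $D^2$ children on $I_1$, so that $|P_1|\le D^2g\le K$. Let $G_1$ be the left inverse for $P_1$ from Lemma 3, and put $Q_1=SG_1$. Then $\|Q_1\|\le2$, and $Q_1$ fixes the sketch of every vector supported in $P_1$. Write $\tilde\mu_{\kappa,\lambda}$ for the right side of (8). It is within $\eta+\delta$ of an array whose rows are fixed by $Q_1$, so
$$\|(\mathrm{Id}-Q_1)\tilde\mu_{\kappa,\lambda}\|_1\le6\eta .$$

Let $Q_1$ act on the first $W$ index of $\nu$, and put $\nu'=(\mathrm{Id}-Q_1)\nu$. Fix $\lambda$ and a cell $u$. The vector $(c,b)\mapsto\nu'(c;u;\lambda,b)$ has fewer than $g$ nonzero entries, because $\nu(c;\cdot\,;\lambda,b)\neq0$ for fewer than $g$ pairs $(c,b)$. The value of its sketch at $(\kappa,c')$ is $\big((\mathrm{Id}-Q_1)\tilde\mu_{\kappa,\lambda}\big)(c';u)$. Applying (6) and summing over $u$ and $\lambda$ gives
$$\|(\mathrm{Id}-Q_1)\nu\|_1\le\tfrac2D\cdot D^2\cdot6\eta=12D\eta .$$

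Define $P_2$ and $Q_2$ in the same way for the second $W$ index. Then
$$\|\nu-Q_1Q_2\nu\|_1\le\|(\mathrm{Id}-Q_1)\nu\|_1+2\|(\mathrm{Id}-Q_2)\nu\|_1\le36D\eta .$$
The array $Q_1Q_2\nu$ is a linear combination of arrays $\mathbf e_c\otimes S\mathbf e_z\otimes S\mathbf e_{z'}$ with $z\in P_1$ and $z'\in P_2$. The map on the right side of (7) has norm 1, and sends such an array to $\mathbf e_c\otimes S\mathbf e_{z+z'}$. Hence some $\pi'\in\mathbb R^{Y\times(P_1+P_2)}$ satisfies $\|\mu-S\pi'\|_1\le37D\eta$.

It remains to shrink the support. We have $P_1+P_2\subseteq Z_I$ and $|P_1+P_2|\le D^4g^2\le K$. Apply Lemma 3 with $P'=P_1+P_2$, taking $U$ to be the set of cells where some row of $\mu$ is nonzero. It gives $P$ with $|P|\le|U|<g$. Let $\pi$ be the restriction of $\pi'$ to $Y\times P$. Applying (5) to each row gives $\|S\pi'-S\pi\|_1\le2\|\mu-S\pi'\|_1$. Thus $\|\mu-S\pi\|_1\le111D\eta$, which proves (9).

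At the root, the row with key $0$ gives
$$\big\|S\big(\mathbf w(1)\mathbf e_0-\pi(0;\cdot)\big)\big\|_1\le2(111D)^{\log n}\delta .$$
For a no-instance, $0\notin P$. By (6), $|\mathbf w(1)|\le(111D)^{\log n}\delta$. ∎

### 6.3 A Nearly Linear Gap

Lemma 4 creates a gap of about $g$ in dimension $g^{22}$. We now apply it repeatedly, compressing with a sketch after each round. The gaps multiply, while the overhead in dimension is paid only once.

*Proof of Lemma 2.* Let $r=52t$ and $g=\lfloor R^{1/(r+25)}\rfloor$. Then $g^r\ge R/L$ for large $n$. Take $A_0$ from Lemma 4, and let $R_0$ be its number of columns. Use a new sketch $S$, with $\beta=1/r$, $K=g^r$ and $\ell=\lceil(r+24)\log g\rceil$. Now $D=\mathrm{polylog}(n)$ and $|W|\le D^2g^{r+1}\le g^{r+2}$. We may therefore identify $W\times[R_0]$ with a subset of $\mathbb F_2^\ell$.

The variables are arrays $V_1,\dots,V_r\in\mathbb R^{W\times[R_0]}$, and the equations are
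$$A_0V_j(u,\cdot)=0\quad(j\le r,\ u\in W),\qquad V_{j+1}(\cdot,1)=SV_j\quad(j<r).$$
Here $S$ acts on the whole array $V_j$, viewed as one vector. The first variable is $V_1(u_0,1)$, for a fixed cell $u_0$. There are at most $g^{r+25}\le R$ variables and equations, and we pad with zero rows and columns to obtain $A$. We have $\|A\|\le T+D+1$.

For a yes-instance, take $V_1=\mathbf e_{u_0}\otimes\mathbf v_0$ and $V_{j+1}=(SV_j)\otimes\mathbf v_0$. This is a nonnegative integer solution with $\ell_1$ norm at most $r(DT)^r$.

For a no-instance, first suppose that $\mathbf w$ has fewer than $g^r$ nonzero entries, and let $\delta=\|A\mathbf w\|_1$. We claim that for every integer $s\ge1$,
$$\mathrm{tail}_s(V_j(\cdot,1))\le2T^2\big(\delta+\mathrm{tail}_{gs}(V_j)\big)\qquad(j\le r), \tag{10}$$
$$\mathrm{tail}_s(V_j)\le\delta+\mathrm{tail}_s(V_{j+1}(\cdot,1))\qquad(j<r). \tag{11}$$

For (10), let $V'$ be a nearest array to $V_j$ with fewer than $gs$ nonzero entries. Fewer than $s$ rows of $V'$ have $g$ or more nonzero entries, and Lemma 4 applies to all the others. The first entries of those other rows therefore have total magnitude at most $T(\delta+T\|V_j-V'\|_1)$. Passing from $V'$ to $V_j$ adds at most $\|V_j-V'\|_1$.

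For (11), apply (5) with $P'$ the support of $V_j$ and $U$ the positions of the $s-1$ entries of $SV_j$ that are largest in magnitude. This gives $\mathrm{tail}_s(V_j)\le\mathrm{tail}_s(SV_j)$. Finally, $SV_j$ is within $\delta$ of $V_{j+1}(\cdot,1)$.

Starting from $|\mathbf w(1)|\le\mathrm{tail}_1(V_1(\cdot,1))$, alternate (10) and (11) until reaching $\mathrm{tail}_{g^r}(V_r)=0$. This yields $|\mathbf w(1)|\le(6T^2)^r\delta$.

For arbitrary $\mathbf w$, apply this bound to a nearest vector with fewer than $g^r$ nonzero entries. We obtain
$$|\mathbf w(1)|\le\mathrm{tail}_{g^r}(\mathbf w)+(6T^2)^r\big(\|A\mathbf w\|_1+\|A\|\,\mathrm{tail}_{g^r}(\mathbf w)\big).$$
Since $r$ is constant, the coefficients here, the norm $\|A\|$, and the bound $r(DT)^r$ are all $n^{O(\log n)}\le L$. As $\mathrm{tail}_{g^r}\le\mathrm{tail}_{R/L}$, the lemma follows. ∎

## 7 Related Work

For halfspaces with margin $1/B$, Birnbaum and Shalev-Shwartz (2012) use polynomials to improve on the noise tolerance of the hinge loss. In polynomial time the gain is at most polylogarithmic. Daniely et al. (2014) show that generalized linear methods cannot gain more. Their bound restricts the algorithm, whereas ours restricts only its output. Table 1 lists the closest hardness results.

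**Table 1:** Hardness of learning noisy halfspaces. The ratio compares the error of the output with the noise rate. The first row has no margin parameter.

| Work | Hypotheses | Ratio | Assumption |
|---|---|---|---|
| Bhattacharyya et al. (2018) | constant-degree thresholds | any constant | NP-hardness |
| Diakonikolas et al. (2019) | halfspaces | $B^{1/\mathrm{polyloglog}\,B}$ | NP $\ne$ RP |
| Diakonikolas et al. (2019) | halfspaces | $B^c$ for some $c>0$ | also Sliding Scale Conjecture |
| Daniely (2016) | unrestricted | $2^{\log^{1-\alpha}B}$ | hardness of refuting random XOR |
| Theorem 2 | crossing degree $B^{\Omega(\alpha)}$ | $B^{1-\alpha}$, one-sided noise | NP $\not\subseteq$ BPQP |

Khot and Saket (2008) proved hardness of learning intersections of two halfspaces by any function of a constant number of halfspaces. Trade-offs between time and samples for other classes, against unrestricted learners, appear in Daniely et al. (2013) and Blanc et al. (2025).

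Several of our tools have precedents. Lemma 1 borrows from Kane (2011) the idea of restricting a polynomial to a random curve and counting roots. His argument uses Gaussian symmetry, which our sparse one-sided noise lacks. Reductions from linear equations to halfspace learning go back to Arora et al. (1997). Inequality (6) is the $\ell_1$ restricted isometry property of expanders (Berinde et al., 2008). Signed arrays with consistent projections are a form of the super-assignments of Dinur et al. (2003).

The closest result to Lemma 2 is due to Hair and Sahai (2026). They prove that minimum distance is NP-hard to approximate within a nearly linear factor over every field, and they also use lossless expansion. Their theorem concerns exact solutions. A tight margin bound needs approximate solutions to be controlled with a loss of only $R^{1/(2t)}$, which is why we prove Lemma 2 directly. Their reduction runs in polynomial time, while ours is quasi-polynomial.

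## 8 Summary

We showed that the term $kB/\epsilon$ in the sample complexity of BoostRule cannot be improved by any power of $B$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPQP}$, unless the learner uses hypotheses of polynomially large crossing degree. The reduction produces only one-sided noise, as the rules-first model requires. Its main step places the noise on a random parabola, and applies to any noise that hides a shift from linear forms.

Whether $kB$ is optimal for completely unrestricted hypotheses remains open. We have also not optimized the exponent $\alpha/30$, and it would be interesting to determine the exact trade-off between crossing degree and sample size.
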